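\documentclass{amsart}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{The price of envy-freeness for indivisible items with a small slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $n$ agents with normalized additive utilities over $m\ge n$ indivisible items, the price of envy-freeness can be linear in $n$, while Kurz showed that it has order $\sqrt n$ for $m=n$. We ask whether the linear price survives a relative slack $0<\eps\le\frac12$ in the envy constraints. Either some allocation is envy-free with margin $\eps$ and we insist on exact envy-freeness, or some allocation is envy-free and we tolerate relative envy $\eps$. In both cases the price is $\Theta(\sqrt n)$ for every fixed $\eps$, regardless of the number of items. For arbitrary $\eps$ it equals $\min\{n,\sqrt m,\sqrt{n/\eps}\}$ up to a factor polylogarithmic in $n$. So a slack of $\eps$ has about the same effect as restricting the number of items to $n/\eps$. We also show that the polylogarithmic factor cannot be replaced by a constant.
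\end{abstract}

\maketitle

\section{Introduction}

The price of envy-freeness is the worst-case ratio between the maximum welfare of an allocation and the maximum welfare of an envy-free one, taken over the instances in which the latter exists. Throughout we consider $n$ agents, $m\ge n$ indivisible items, and additive utilities that sum up to one for each agent. Caragiannis et al.\ \cite{CKKK} proved that the price is $\Theta(n)$ if $m$ is unrestricted. Kurz \cite{Kurz} pointed out that their lower bound uses quadratically many items, and showed that the price is $\Theta(\sqrt n)$ for $m=n+O(\sqrt n)$.

With many items, bundles can be balanced very finely against each other. So one may wonder what causes the linear price: the items themselves, or the exactness with which the agents compare their bundles. Does it survive a slack of one percent? This question has two readings. We may keep exact envy-freeness, but only consider instances in which some allocation is envy-free with a relative margin $\eps$. Or we may keep all instances with an envy-free allocation, but accept a relative envy of $\eps$.

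We obtain the same bounds for both readings and all $0<\eps\le\frac12$. The price is at most $32\sqrt n/\eps$, and for fixed $\eps$ it has order $\sqrt n$ for any number of items (Section~\ref{sec:fixed}). In general it is $\min\{n,\sqrt m,\sqrt{n/\eps}\}$ up to a factor $O(\log^9n)$, and this factor cannot be replaced by a constant (Section~\ref{sec:small}). In particular, a linear price is only possible if $\eps$ is at most $1/n$ up to logarithmic factors. To our knowledge, no bound better than $O(n)$ was known for either reading when $m$ is unrestricted.

The order $\sqrt n$ is also known for divisible goods \cite{BFT,CKKK} and for envy-freeness up to one item, see Bei et al.\ \cite{BLMS} and Barman et al.\ \cite{BBS}. Envy-freeness up to any item with $m\le n+3$ is studied in \cite{LNT}. These results do not answer our question, since a single item can be worth as much as an agent's entire bundle. We do use two earlier ideas. The first is to consider minimal envied subsets, as in \cite{CKMS}, and to choose them along the bundles of an optimal allocation, as in \cite{BBS}. The second is the deletion of over-demanded objects, which Gan et al.\ \cite{GSV} used for house allocation.

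\section{Basic notation and definitions}

We follow the notation of \cite{Kurz}. The agents form the set $\mathcal J=\{1,\dots,n\}$ and the items the set $\mathcal I=\{1,\dots,m\}$, where $m\ge n\ge2$. The utility function $u_j$ of agent $j$ is additive and non-negative with $u_j(\mathcal I)=1$. We write $u_j(i)$ for $u_j(\{i\})$. An allocation $\mathcal A=(A_1,\dots,A_n)$ distributes all items, and its welfare is $u(\mathcal A)=\sum_ju_j(A_j)$. We say that $\mathcal A$ \emph{has margin} $\gamma\in\mathbb R$ if
$$
u_j(A_k)\le(1-\gamma)\,u_j(A_j)\qquad\text{for all }j\ne k.
$$
Margin $0$ is envy-freeness, and margin $-\eps$ permits a relative envy of $\eps$.

Let $\mathcal A^\star$ be an allocation of maximum welfare and $\mathcal A_f^\star$ an envy-free allocation of maximum welfare. The price $p_{envy}(n,m)$ is the supremum of $u(\mathcal A^\star)/u(\mathcal A^\star_f)$ over the instances admitting an envy-free allocation. For $0<\eps\le\frac12$ we define two variants.
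\begin{itemize}
\item For $p_{mar}(n,m,\eps)$ we restrict the supremum to the instances admitting an allocation with margin $\eps$.
\item For $p_{tol}(n,m,\eps)$ we keep all instances admitting an envy-free allocation, but replace $\mathcal A_f^\star$ by a best allocation with margin $-\eps$.
\end{itemize}
Every statement about $p(n,m,\eps)$ is claimed for both variants. Clearly we have $1\le p(n,m,\eps)\le p_{envy}(n,m)$.

If $\mathcal A$ is envy-free and $a_j=u_j(A_j)$, then
\begin{equation}\label{eq:basic}
a_j\ge\tfrac1n\qquad\text{and}\qquad u_j(i)\le a_j\qquad\text{for all }i\in\mathcal I,\ j\in\mathcal J.
\end{equation}
We call a set of items \emph{pure} if it is contained in a bundle of $\mathcal A^\star$. For $P\subseteq\mathcal I$ we set $u^\star(P)=\sum_ju_j(P\cap A_j^\star)$.

\begin{lemma}\label{lem:count}
Let $P$ be a disjoint union of at most $K$ pure sets, each of which is worth at most $w_j$ to agent $j$, for every $j$. If $u_j(P\cap A_j^\star)\le c$ for all $j$, then $u^\star(P)\le\big(cK\sum_jw_j\big)^{1/2}$.
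\end{lemma}
\begin{proof}
If $K_j$ of the non-empty sets lie in $A_j^\star$, then $u_j(P\cap A_j^\star)\le\min\{c,K_jw_j\}\le\sqrt{cK_jw_j}$. Now sum over $j$ and apply the Cauchy--Schwarz inequality.
\end{proof}

Applied to the $m$ singletons this gives $u(\mathcal A^\star)\le\sqrt{m\,u(\mathcal A)}$. Since $u(\mathcal A)\ge1$ and $u(\mathcal A^\star)\le n$, we have the elementary bound
\begin{equation}\label{eq:trivial}
p(n,m,\eps)\le p_{envy}(n,m)\le\min\{n,\sqrt m\}.
\end{equation}

\section{The simplest case: A fixed slack}\label{sec:fixed}

For the upper bounds we fix an instance and an envy-free allocation $\mathcal A$, which has margin $\eps$ in the case of $p_{mar}$. We set $a_j=u_j(A_j)$ and $d=\lceil3/\eps\rceil$, so that $6\le d\le3.5/\eps$.

\subsection{Reallocating a small part of each bundle}

A \emph{bonus} is a tuple $(B_1,\dots,B_n)$ of pairwise disjoint sets of items, with union $U$, such that
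\begin{equation}\label{eq:bonus}
u_j(B_k)\le u_j(B_j)+\frac{a_j}d\qquad\text{and}\qquad u_j(U\cap A_j)\le\frac{a_j}d\qquad\text{for all }j,k.
\end{equation}
It yields the allocation $\mathcal C$ with $C_j=(A_j\setminus U)\cup B_j$.

\begin{lemma}\label{lem:bonus}
We have $u_j(C_j)\ge(1-\frac1d)a_j+u_j(B_j)$, and $\mathcal C$ has margin $-\eps$. If $\mathcal A$ has margin $\eps$, then $\mathcal C$ is envy-free.
\end{lemma}
\begin{proof}
The first inequality is immediate from (\ref{eq:bonus}). If $\mathcal A$ has margin $\gamma$ and $k\ne j$, then
$$
u_j(C_k)\le(1-\gamma)a_j+u_j(B_j)+\frac{a_j}d\le u_j(C_j)+\Big(\frac2d-\gamma\Big)a_j .
$$
For $\gamma=\eps$ the last term is negative. For $\gamma=0$ it is at most $\frac2{d-1}u_j(C_j)\le\eps\,u_j(C_j)$.
\end{proof}

Let $W$ be the maximum of $u(\mathcal C)$ over all bonuses. The empty bonus shows $W\ge u(\mathcal A)\ge1$. In order to prove $p(n,m,\eps)\le\kappa$, it therefore suffices to prove $u(\mathcal A^\star)\le\kappa\sqrt W$.

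Our tool for constructing bonuses is the following step, which for $D=1$ is taken from \cite{GSV}. Suppose that each agent $j$ of a set $N$ assigns an integer rank $\rk_j$ to each object of a finite non-empty collection. An object is \emph{top} for $j$ if it has maximum rank for $j$ in the current collection. A \emph{$D$-batch} gives each agent of $N$ exactly $D$ of her top objects, where no object is used twice. If there is no $D$-batch, then by Hall's theorem there is a set $Z\subseteq N$ such that fewer than $D|Z|$ objects are top for some agent of $Z$. A \emph{deletion step} chooses an inclusion-minimal such $Z$ and deletes these objects. Unless the collection becomes empty, this lowers the top rank of every agent of $Z$ by at least one.

\begin{lemma}\label{lem:pool}
If $P\subseteq\mathcal I$ satisfies $u_j(P\cap A_j)\le a_j/d$ and $u_j(P\cap A_j^\star)\le1/d$ for all $j$, then $u^\star(P)\le2\sqrt{nW}$.
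\end{lemma}
\begin{proof}
Set $\rk_j(S)=\lfloor d\,u_j(S)/a_j\rfloor$. Call a tuple $(B_1,\dots,B_n)$ of disjoint pure subsets of $P$ \emph{stable} if $\rk_j(B_j)\ge\rk_j(B_k)$ for all $j,k$. The tuple of empty sets is stable, and every stable tuple is a bonus. Choose a stable tuple maximizing $\sum_j\rk_j(B_j)$, and let $U$ be its union.

Call a pure set $S\subseteq P\setminus U$ \emph{tempting} if $\rk_j(S)>\rk_j(B_j)$ for some $j$. Let $S_1,\dots,S_K$ be a maximal family of pairwise disjoint inclusion-minimal tempting sets. By (\ref{eq:basic}), removing an item lowers a rank by at most $d$. So minimality gives
\begin{equation}\label{eq:overshoot}
\rk_j(S_l)\le\rk_j(B_j)+d\qquad\text{for all }j\text{ and }l.
\end{equation}

We claim $K\le dn$. Regard $B_1,\dots,B_n,S_1,\dots,S_K$ as $n+K$ distinct objects, and perform deletion steps with $N=\mathcal J$ and $D=1$ until a $1$-batch exists. No $B_k$ is ever deleted. Indeed, suppose that all of them are present before a step, and let $Z'$ consist of the agents of $Z$ for which some $B_k$ is top. By stability, $B_j$ is top for each $j\in Z'$, while no $B_k$ is top for an agent of $Z\setminus Z'$. Hence the agents of $Z\setminus Z'$ have fewer than $|Z|-|Z'|$ top objects, and the minimality of $Z$ gives $Z'=\emptyset$.

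Thus the top rank of $j$ stays between $\rk_j(B_j)$ and $\rk_j(B_j)+d$, so that at most $dn$ objects are deleted. The final batch is a stable tuple in which each agent has at least her former rank. If some $S_l$ had survived, then some agent would have a larger rank, contrary to our choice. This proves the claim.

For each $k$, the items of $P\cap A_k^\star$ outside of $U\cup S_1\cup\dots\cup S_K$ form a set that is not tempting. Together with (\ref{eq:overshoot}) this shows that $P$ is a disjoint union of at most $(d+2)n$ pure sets $S$ with $\rk_j(S)\le\rk_j(B_j)+d$ for all $j$. By Lemma~\ref{lem:bonus} each of them satisfies
$$
u_j(S)\le u_j(B_j)+\Big(1+\frac1d\Big)a_j\le2u_j(C_j).
$$
Now Lemma~\ref{lem:count} gives $u^\star(P)^2\le2(d+2)nW/d\le4nW$.
\end{proof}

\subsection{The order of $p(n,m,\eps)$ for fixed $\eps$}

\begin{theorem}\label{thm:fixed}
For all $m\ge n\ge2$ and $0<\eps\le\frac12$ we have $p(n,m,\eps)\le32\sqrt n/\eps$.
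\end{theorem}
\begin{proof}
Call an item $i\in A_j\cap A_k^\star$ \emph{heavy} if $u_j(i)>\frac{a_j}{2d}$ or $u_k(i)>\frac1{2d}$. There are at most $4dn$ heavy items. By (\ref{eq:basic}) and Lemma~\ref{lem:count} they contribute at most $2\sqrt{dnW}$ to $u(\mathcal A^\star)$.

We distribute the other items one by one among $4d$ classes. An item of $A_j\cap A_k^\star$ is put into a class $P$ that currently satisfies $u_j(P\cap A_j)\le\frac{a_j}{2d}$ and $u_k(P\cap A_k^\star)\le\frac1{2d}$. Such a class exists, since each of the two conditions fails for fewer than $2d$ classes. In the end Lemma~\ref{lem:pool} applies to every class, so that
$$
u(\mathcal A^\star)\le2\sqrt{dnW}+8d\sqrt{nW}\le9d\sqrt{nW}\le\frac{32\sqrt n}{\eps}\sqrt W. \qedhere
$$
\end{proof}

For the lower bounds we construct instances that admit an allocation with margin $\eps$, but in which all allocations with margin $-\eps$ have small welfare. This covers both variants at once. With margin $-\eps$, the utility of each agent is at least $1-\eps$ times her value for any bundle, and in particular it is positive. We state values before normalization, and all unspecified values are zero. Worthless items are added to reach $m$ items and are ignored afterwards.

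Both constructions contain $h$ \emph{hoarders}, each owning $t$ \emph{ordinary} items, and $r$ \emph{specialists}, where $r\le h$ and $r^2\le ht$. Number the ordinary items so that the owner is determined by the residue modulo $h$, and choose $r$ disjoint blocks of $r$ consecutive items, one for each specialist. The items of a block have different owners. Each specialist owns a \emph{token}, which she values at $1$, and she values each item of her block at $1-\eps$. As in the example for $m=n$ in \cite{Kurz}, the specialists are interested in disjoint sets of items, so that $u(\mathcal A^\star)\ge r$.

\begin{lemma}\label{lem:lower}
For all $m\ge n\ge2$ and $0<\eps\le\frac12$ we have $p(n,m,\eps)\ge\frac1{40}\min\{n,\sqrt m,\sqrt{n/\eps}\}$.
\end{lemma}
\begin{proof}
Let $\mu$ denote the minimum. We can assume $n>40$. Set
$$
t=\max\{1,\lfloor\mu^2/(4n)\rfloor\},\qquad r=\lfloor\sqrt{nt/2}\rfloor,\qquad h=n-1-r.
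$$
Then $t\le\min\{\frac n4,\frac mn,\frac1{2\eps}\}$, $r\le\frac n2\le h$, $r^2\le ht$, and $r\ge\mu/8$. The one remaining agent, the \emph{holder}, owns a token and values nothing else. A hoarder values her own items at $1$, the other ordinary items at $1-\eps$, and the holder's token at $(1-\eps)t$. We have used at most $nt\le m$ items, and giving each item to its owner yields margin $\eps$.

In an allocation with margin $-\eps$ the holder gets her token. So each hoarder has utility at least $(1-\eps)^2t>t-1$ and needs $t$ ordinary items. Hence each hoarder gets exactly $t$ of them and the specialists get none. After normalization the welfare is at most $1+h\cdot\frac2h+r\cdot\frac2r=5$, while $u(\mathcal A^\star)\ge r\ge\mu/8$.
\end{proof}

Thus $p(n,m,\eps)=\Theta(\sqrt n)$ for every fixed $\eps$, uniformly in $m\ge n$.

\section{Almost tight bounds for $p(n,m,\eps)$ for a small slack}\label{sec:small}

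For large $m$ and $\eps\ge\frac1n$, the bounds of the previous section differ by a factor of order $\sqrt d$. This factor is lost because we first select a $\frac1d$-fraction of the items and then pay for the deletion steps. Now we reverse the order. We arrange many items in rounds with little envy, and afterwards select a few rounds at random. For this to work, no round may take much from a single bundle $A_k$. We achieve this by letting each round serve only one cluster of similar agents, in such a way that the other agents do not envy the resulting bundles.

\subsection{Thresholds and clusters}

In this subsection and in Lemma~\ref{lem:key} we assume $m\le n^2$ and fix a positive integer $R$. We set
$$
q=\lceil10\log_2n\rceil,\qquad\delta=q^{-3},\qquad s=20q^7,\qquad f=q^3d,
$$
$$
M=14sdR,\qquad\Lambda=4000sM,\qquad\lambda=q^2\Lambda/R.
$$
Note that $\lambda=O(q^{16}d)$ does not depend on $R$, that $2^{-q}\le n^{-10}$, and that $\ln n\le q/14$. Our aim is a bonus which gives each agent at least $R$ times her value for any item, apart from $\lambda nR=q^2\Lambda n$ exceptional items. This is trivial for $\Lambda>n$. So in this subsection we also assume $\Lambda\le n$, which implies $d,R\le n$ and $n>10^{20}$.

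The potential in the next proof is modeled on market equilibria with capped prices, cf.\ \cite{CG}.

\begin{lemma}\label{lem:thresholds}
There are numbers $\theta_j\ge n^{-4}$ and a set $G\subseteq\mathcal I$ with $|\mathcal I\setminus G|\le q^2\Lambda n$ such that the functions $v_j=u_j/\theta_j$ satisfy:
\begin{enumerate}
\item[(a)] $u_k(i)\le a_k/f$ for all $k$ and all $i\in G\cap A_k$;
\item[(b)] $\sum_jv_j(i)^q\le1$ for all $i\in G$;
\item[(c)] $\sum_{i\in G}v_j(i)^q=\Lambda$ for all $j$ with $\theta_j>n^{-4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L$ be the set of items that satisfy the inequality in (a), so that $|\mathcal I\setminus L|\le nf$. On $[n^{-4},\infty)^n$ the continuous function
$$
\Phi(\theta)=\sum_{i\in L}\min\Big\{1,\sum_j\big(u_j(i)/\theta_j\big)^q\Big\}+q\Lambda\sum_j\ln(n^4\theta_j)
$$
tends to infinity with $\max_j\theta_j$. Let $\theta$ be a minimizer, and let $G$ consist of the items of $L$ that satisfy (b). Then
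$$
|L\setminus G|\le\Phi(\theta)\le\Phi(1,\dots,1)\le n+4q\Lambda n\ln n\le n+\tfrac27q^2\Lambda n,
$$
which gives the bound on $|\mathcal I\setminus G|$ since $f+1\le\Lambda$.

Replace each minimum in $\Phi$ by its second argument if $i\in G$ and by $1$ otherwise. The new function is smooth, is at least $\Phi$, and agrees with $\Phi$ at $\theta$. So it is minimized at $\theta$, too. Its derivative with respect to $\ln\theta_j$ is $q\Lambda-q\sum_{i\in G}v_j(i)^q$, which proves (c).
\end{proof}

We call agent $j$ \emph{active} if $\theta_j>n^{-4}$, and we regard $v_j$ as a vector in $[0,1]^G$. The \emph{width} of a non-empty set $X\subseteq G$ is $b(X)=\max_k|X\cap A_k|$, which lies between $1$ and $n^2$. The next proof contains a growth argument in the spirit of the sparse covers of Awerbuch and Peleg \cite{AP}.

\begin{lemma}\label{lem:clusters}
There are numbers $\sigma_j\ge\frac34$ for the active agents, and finitely many triples $(N_\nu,X_\nu,Y_\nu)$, where $N_\nu$ is a non-empty set of active agents, $\emptyset\ne X_\nu\subseteq G$, and $Y_\nu\in\mathbb R_{\ge0}^G$ vanishes outside of $X_\nu$, such that:
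\begin{enumerate}
\item[(a)] each active agent $j$ lies in some $N_\nu$ with $\langle v_j,Y_\nu\rangle=\sigma_j$;
\item[(b)] for all active $j$ and all $\nu$ we have $\langle v_j,Y_\nu\rangle\le2$, and $\langle v_j,Y_\nu\rangle<\sigma_j-\delta$ if $j\notin N_\nu$;
\item[(c)] $b(X_\nu)\le4a_j/\theta_j$ for all $j\in N_\nu$;
\item[(d)] $\sum_\nu|N_\nu|\le500n$, and $\sum_\nu|N_\nu|\,Y_\nu(i)\le4000/\Lambda$ for all $i\in G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $\rho=\Lambda^{1/q}$ and $q'=q/(q-1)$, so that $\|v_j\|_q=\rho$ for active $j$. A \emph{cluster} $(J,X,y)$ consists of a non-empty set $J$ of active agents, a non-empty set $X\subseteq G$, and a vector $y\ge0$ that vanishes outside of $X$ and has $\|y\|_{q'}\le1/\rho$. We associate with it the vector
$$
Y=|J|^\delta\,b(X)^{-q\delta}\,y,
$$
and call $\langle v_j,Y\rangle$ the \emph{score} of a member $j\in J$. We have $n^\delta\le e^{1/(14q^2)}\le2$ and $1-\frac1{7q}\le b(X)^{-q\delta}\le1$. By H\"older's inequality, every active agent $j$ satisfies
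\begin{equation}\label{eq:holder}
\langle v_j,Y\rangle\le n^\delta\,b(X)^{-q\delta}\le2 .
\end{equation}
Among all families of clusters whose sets $J$ partition the active agents, choose one with maximum total score. It exists by compactness. Let $\sigma_j$ be the score of $j$. For each of its clusters put
$$
N=\{j\text{ active}:\langle v_j,Y\rangle\ge\sigma_j-\delta\}\supseteq J .
$$
The resulting triples $(N,X,Y)$ satisfy (a) and (b).

We will move agents between clusters. Suppose that some agents leave a cluster, a fraction $z>0$ of its members stays, and $X$ and $y$ are kept. Then each remaining member loses at most $2(1-z^\delta)\le2\delta\ln\frac1z\le2\delta\frac{1-z}z$. So the remaining members together lose at most $2\delta$ per leaving agent.

\emph{Lower bound for $\sigma_j$.} Let $E_j=\{i\in G:v_j(i)\ge\frac12\}$. The other items contribute at most $n^22^{-q}\le\delta\Lambda$ to $\|v_j\|_q^q$. So $E_j\neq\emptyset$, and the restriction of $v_j$ to $E_j$ has $q$-norm at least $(1-\delta)\rho$. Since $\mathcal A$ is envy-free, we have $v_j(A_k)\le a_j/\theta_j$ for all $k$. Hence $\beta_j:=b(E_j)\le2a_j/\theta_j$. Agent $j$ could leave and form a cluster $(\{j\},E_j,y)$ with score at least $(1-\delta)\beta_j^{-q\delta}$. By maximality,
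\begin{equation}\label{eq:sigma}
\sigma_j\ge\beta_j^{-q\delta}-3\delta\ge1-\frac1{4q}.
\end{equation}

\emph{Proof of (c).} For $j\in N$, inequalities (\ref{eq:holder}) and (\ref{eq:sigma}) give
$$
n^\delta\,b(X)^{-q\delta}\ge\beta_j^{-q\delta}-4\delta\ge(1-8\delta)\beta_j^{-q\delta}\ge e^{-9\delta}\beta_j^{-q\delta}.
$$
Thus $(b(X)/\beta_j)^q\le e^9n\le2^q$, and $b(X)\le2\beta_j\le4a_j/\theta_j$.

\emph{Proof of (d).} Fix a cluster and set $\kappa=|N|/|J|$. If all agents of $N\setminus J$ join it, then each $j\in N$ obtains a score of at least
$$
\kappa^\delta(\sigma_j-\delta)\ge\sigma_j-\delta+\tfrac\delta2\ln\kappa,
$$
while the agents outside of $N$ lose at most $2\delta|N|$ in total. By maximality $\ln\kappa\le6$. So $|N|\le500|J|$, which proves the first inequality.

Let $\bar v$ be the average of the $v_j$ over $j\in J$, with the entries outside of $X$ set to zero. By (\ref{eq:sigma}) we have $\langle\bar v,y\rangle\ge n^{-\delta}(1-\frac1{4q})\ge1-\frac1{2q}$. For the given $J$ and $X$ the vector $y$ maximizes $\langle\bar v,y\rangle$. So the equality case of H\"older's inequality yields $\|\bar v\|_q=\rho\langle\bar v,y\rangle$ and
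$$
y(i)=\frac{\bar v(i)^{q-1}}{\rho\,\|\bar v\|_q^{q-1}}\le\frac{\bar v(i)^{q-1}}{\Lambda(1-\frac1{2q})^{q-1}}\le\frac{2}{\Lambda|J|}\sum_{j\in J}v_j(i)^{q-1},
$$
where the last step uses the inequalities of Bernoulli and Jensen. We have $|N|Y(i)\le1000|J|y(i)$. Moreover, Lemma~\ref{lem:thresholds}(b) and H\"older's inequality give $\sum_jv_j(i)^{q-1}\le n^{1/q}\le2$. Summing over the clusters proves the second inequality.
\end{proof}

\subsection{Random rounds and an almost tight bound}

We use the inequalities of Bernstein and Chernoff in the following form. If $\xi$ is a sum of independent random variables with values in $[0,1]$, then
\begin{equation}\label{eq:bernstein}
\Pr\big(|\xi-\mathbb E\xi|\ge x\big)\le2\exp\Big(-\frac{x^2}{2\mathbb E\xi+2x/3}\Big)\qquad\text{for }x>0.
\end{equation}
If $\xi$ is a sum of independent random variables with values in $[0,c]$ and $\mathbb E\xi\le c$, then
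\begin{equation}\label{eq:chernoff}
\Pr(\xi\ge qc)\le(e/q)^q\le n^{-10}.
\end{equation}

\begin{lemma}\label{lem:key}
Let $m\le n^2$. For every positive integer $R$ there are a bonus and a set $F$ of at most $\lambda nR$ items such that $u_j(C_j)\ge R\,u_j(i)$ for all $j\in\mathcal J$ and all $i\in\mathcal I\setminus F$.
\end{lemma}
\begin{proof}
If $\Lambda>n$, take the empty bonus and $F=\mathcal I$. Otherwise we apply the two previous lemmas and set $F=\mathcal I\setminus G$. The \emph{load} of a set $S$ on agent $k$ is $u_k(S\cap A_k)/a_k$. On each agent, the set $\mathcal I$ has load $1$ and every item of $G$ has load at most $1/f$.

\emph{Step 1: Packets.} For each $\nu$ create $M|N_\nu|$ empty \emph{packets} of type $\nu$. In total these are at most $500nM\le n^2$ packets. Independently put each item $i\in G$ into at most one packet, choosing each packet of type $\nu$ with probability $sY_\nu(i)$. By Lemma~\ref{lem:clusters}(d) these probabilities sum up to at most $4000sM/\Lambda=1$. In particular $sY_\nu(i)\le1/M\le1/f$, so that every expected load of a packet is at most $1/f$.

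For a packet $S$ of type $\nu$ and an active agent $j$, the value $v_j(S)$ has expectation $s\langle v_j,Y_\nu\rangle\le2s$. By (\ref{eq:bernstein}), the inequality
\begin{equation}\label{eq:packet}
\big|v_j(S)-s\langle v_j,Y_\nu\rangle\big|\le\delta s/2
\end{equation}
fails with probability at most $2e^{-\delta^2s/20}=2e^{-q}\le n^{-10}$. By (\ref{eq:chernoff}) and a union bound over at most $2n^3$ events, we can fix the packets such that (\ref{eq:packet}) always holds and all loads of packets are at most $q/f$. The packets of type $\nu$ are subsets of $X_\nu$.

\emph{Step 2: Batches.} Fix $\nu$ and write $N=N_\nu$, $b=b(X_\nu)$, and $D=\min\{b,f\}$. An agent $j\in N$ ranks the packets of type $\nu$ by $\rk_j(S)=\lfloor dR\,u_j(S)/a_j\rfloor$. By (\ref{eq:packet}) and Lemma~\ref{lem:clusters}(c) we have $u_j(S)\le3s\theta_j\le12sa_j/b$. So all ranks lie between $0$ and $12sdR/b$.

As long as packets of type $\nu$ remain, we set aside a $D$-batch if there is one, and perform a deletion step otherwise. Top ranks never increase. Hence the deletion steps that leave some packet remove at most $D|N|\cdot12sdR/b\le12sdR|N|$ packets in total. A final deletion step removes at most $f|N|$ further packets. Since $f\le sd$, the batches contain at least
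$$
(M-12sdR-f)|N|\ge fR|N|
$$
packets. If $S$ and $S'$ belong to the same batch and $S$ is given to $j$, then $\rk_j(S')\le\rk_j(S)$, so that
\begin{equation}\label{eq:round}
u_j(S')\le u_j(S)+\frac{a_j}{dR}.
\end{equation}

\emph{Step 3: Rounds.} We split each batch into $D$ \emph{rounds}. Independently, each agent of $N$ orders her $D$ packets uniformly at random, and the $l$th round consists of the $l$th packets of all these agents. A batch contains at most $b$ items of any bundle $A_k$, so that its loads are at most $\min\{b/f,1\}=D/f$. Thus each load of a round is a sum of independent terms in $[0,q/f]$ with expectation at most $1/f$. There are at most $n^2$ rounds over all types. By (\ref{eq:chernoff}) we can fix them such that all their loads are at most $q^2/f$.

For each $\nu$ we have at least $fR$ rounds. Form $R$ disjoint groups of $f$ rounds, and select one round from each group uniformly at random, independently for all groups and types. Since all rounds are disjoint, the total load of the selected rounds on an agent has expectation at most $1/f$. It is a sum of independent terms in $[0,q^2/f]$. By (\ref{eq:chernoff}) we can fix the selection such that the total load on each agent is at most $q^3/f=1/d$.

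\emph{Step 4: The bonus.} For $j\in N_\nu$ let $B_j^\nu$ be the union of her $R$ packets in the selected rounds of type $\nu$. For an active agent $j$ let $B_j$ be one of her sets $B_j^\nu$ that she values most. For all other agents let $B_j=\emptyset$. These sets are disjoint, and the second condition of (\ref{eq:bonus}) holds by Step~3.

Let $j$ be active. By Lemma~\ref{lem:clusters}(a) and (\ref{eq:packet}) we have
$$
v_j(B_j)\ge Rs(\sigma_j-\delta/2)\ge R .
$$
Hence $u_j(C_j)\ge R\theta_j\ge R\,u_j(i)$ for all $i\in G$. Now consider a set $B_k=B_k^\nu$. If $j\in N_\nu$, then summing (\ref{eq:round}) over the $R$ selected rounds gives
$$
u_j(B_k)\le u_j(B_j^\nu)+a_j/d\le u_j(B_j)+a_j/d.
$$
If $j\notin N_\nu$, then Lemma~\ref{lem:clusters}(b) and (\ref{eq:packet}) give $v_j(B_k)\le Rs(\sigma_j-\delta/2)\le v_j(B_j)$.

Finally, let $j$ be inactive. Then $u_j(i)\le n^{-4}$ for all $i\in G$. So $u_j(B_k)\le n^{-2}\le a_j/d$ for all $k$, and $R\,u_j(i)\le n^{-3}\le(1-\frac1d)a_j\le u_j(C_j)$ for all $i\in G$.
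\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that for all $m\ge n\ge2$ and $0<\eps\le\frac12$ we have
$$
\tfrac1{40}\min\Big\{n,\sqrt m,\sqrt{n/\eps}\Big\}\le p(n,m,\eps)\le\min\Big\{n,\sqrt m,\,c\sqrt{n/\eps}\,\log^9n\Big\}.
$$
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lower} and (\ref{eq:trivial}) only the last term of the upper bound remains. Merge each non-empty set $A_j\cap A_k^\star$ into a single item. This preserves $\mathcal A$ and $\mathcal A^\star$, and every bonus of the new instance is a bonus of the old one. So we can assume $m\le n^2$.

Let $x_i=u^\star(\{i\})$, and number the items such that $x_1\ge\dots\ge x_m$. Since $\sum_{t\le m}\frac1t\le q$, there is an index $t$ with $tx_t\ge u(\mathcal A^\star)/q$. Set
$$
R=\max\Big\{1,\Big\lfloor\frac t{2\lambda n}\Big\rfloor\Big\}\ge\frac t{4\lambda n}.
$$
If $R>1$, then Lemma~\ref{lem:key} provides a bonus with $|F|\le t/2$. If $R=1$, then by (\ref{eq:basic}) its conclusion holds for the empty bonus and $F=\emptyset$. In both cases at least $t/2$ of the items $1,\dots,t$ lie outside of $F$. Each bundle of $\mathcal A^\star$ contains at most $1/x_t$ of them. Hence at least $tx_t/2$ agents satisfy $u_j(C_j)\ge Rx_t$, and
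$$
W\ge\frac{Rtx_t^2}2\ge\frac{(tx_t)^2}{8\lambda n}\ge\frac{u(\mathcal A^\star)^2}{8\lambda nq^2}.
$$
Thus $p(n,m,\eps)\le q\sqrt{8\lambda n}=O(q^9\sqrt{dn})$.
\end{proof}

For example, if $m=\Theta(n^\alpha)$ and $\eps=\Theta(n^{-\gamma})$ with constants $\alpha\ge1$ and $\gamma\ge0$, then $p(n,m,\eps)=n^{\min\{2,\alpha,1+\gamma\}/2+o(1)}$.

\subsection{A logarithmic factor is necessary}

In Lemma~\ref{lem:lower} no hoarder can spare a single item. In the next construction each hoarder can spare about $\log(1/\eps)$ items, but additional agents prevent these items from reaching the specialists.

\begin{theorem}\label{thm:log}
There is an absolute constant $c>0$ with the following property. For every $0<\eps\le\frac1{32}$, all $n$ that are sufficiently large in terms of $\eps$, and all $m\ge n^2$, we have
$$
p(n,m,\eps)\ge c\,\sqrt{\frac{n\log(1/\eps)}{\eps}} .
$$
\end{theorem}
\begin{proof}
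Set
$$
\ell=\Big\lfloor\log_2\frac1{16\eps}\Big\rfloor\ge1,\qquad t=\Big\lfloor\frac\ell{2\eps}\Big\rfloor,\qquad h=\ell\Big\lfloor\frac n{15\ell}\Big\rfloor,\qquad r=\lfloor\sqrt{ht}\rfloor .
$$
For large $n$ we have $r\le h$, and $r$ has the order of the claimed bound. Besides the $h$ hoarders and $r$ specialists there are $h$ \emph{holders} and $g=n-2h-r\ge12h$ \emph{guards}. Each agent other than a hoarder owns a token, which she values at $1$. The hoarders are split evenly into $\ell$ levels, and the items of a hoarder on level $l\in\{1,\dots,\ell\}$ have \emph{size} $2^{-l}\ge16\eps$. The values of the specialists are as before, and the remaining values are as follows.
\begin{itemize}
\item A hoarder values her own items at $1$ and the token of each holder at $(1-\eps)t$.
\item A holder values the tokens of the other holders at $1-\eps$.
\item A guard values all tokens except her own at $1-\eps$. She \emph{watches} one item of each hoarder and values it at its size.
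\end{itemize}
We have used at most $n^2$ items, and giving each item to its owner yields margin $\eps$.

Call a non-empty set of at most $2^{\ell+1}$ ordinary items with different owners \emph{short}. Fix an integer $K=K(\eps)$ with $(1-t^{-2^{\ell+1}})^K\le\frac14$. We choose the watched items such that:
\begin{enumerate}
\item[(i)] each ordinary item is watched by at least $g/(2t)$ guards;
\item[(ii)] for any $K$ short sets, no two of which involve the same hoarder, more than $g/2$ guards watch all items of at least one of these sets.
\end{enumerate}
For large $n$, independent uniform choices have these properties with positive probability. Indeed, for fixed $\eps$ there are polynomially many conditions, and by (\ref{eq:bernstein}) each fails with probability exponentially small in $n$.

Consider an allocation with margin $-\eps$. Each holder has positive utility and therefore gets exactly one of the holders' tokens. So each hoarder keeps at least $(1-\eps)^2t\ge t-\ell>0$ of her own items. We call the other ordinary items \emph{released}. There are at most $h$ of them per level. For $x=2^{-l}$, the released items of size at most $x$ thus have total size at most $2xh$. All released items together have total size at most $h$.

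No bundle contains two tokens. Otherwise each guard would have utility at least $2(1-\eps)^2>\frac32$, whereas the utilities of the guards sum up to at most $(n-h)+h\le g+3h\le\frac54g$.

Suppose that some ordinary item shares a bundle with a token, and let $x$ be the largest size of such an item. By (i), at least $g/(2t)$ guards have utility at least $z=(1-\eps)^2(1+x)$, where $1<z\le\frac32$. For each of them take an inclusion-minimal subset $T$ of her bundle that she values at $z$ or more. The ordinary items of $T$ are released and watched by her. There is at least one of them, and there are at most $\frac32\cdot2^\ell+1\le2^{\ell+1}$. So they form a short set. These short sets are disjoint, and each hoarder is involved in at most $\ell$ of them. For large $n$ we can therefore greedily pick $K$ of them as in (ii). It follows that more than $g/2\ge6h$ guards value one of the sets $T$ at $(1-\eps)z$ or more. Each of these guards has utility at least
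$$
(1-\eps)^4(1+x)\ge1+x-6\eps\ge1+\frac x2 .
$$
At most $h$ of them have no token, since each such guard holds released items of total size more than $1$. Each of the others holds released items of size at most $x$ and total size at least $x/2$, so there are at most $4h$ others. This is a contradiction.

Hence each token is alone in its bundle. The hoarders hold ordinary items, so that the other $n-h$ agents get one token each and nothing else. After normalization each of the four groups of agents contributes at most $2$ to the welfare. Thus $p(n,m,\eps)\ge r/8$.
\end{proof}

\section{Conclusion}

We have studied the price of envy-freeness for normalized additive utilities in terms of a third parameter, the slack $\eps$. Any fixed margin in the instance, or any fixed tolerance in the solution, brings the price down to the order $\sqrt n$ that Kurz found for one item per agent. For general $\eps$ the price behaves as if there were at most $n/\eps$ items, up to a polylogarithmic factor. We have made no attempt to optimize the exponent of the logarithm. Our upper bounds are existence results, which start from a given envy-free allocation.

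Some questions remain open. Is $p(n,m,\eps)=O(\sqrt{n\log(1/\eps)/\eps})$, matching Theorem~\ref{thm:log}? Does $\sup_mp(n,m,\eps)/\sqrt n$ converge for fixed $\eps$, and if so, to which limit? Given an envy-free allocation, can an allocation as in Theorem~\ref{thm:main} be found in polynomial time? Does a fixed slack have the same effect for submodular utilities?

\end{document}
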